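# Guarded FISTA: the Minimax Constant Together with the $o(1/k^2)$ Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FISTA-Mod scheme of Liang and Schönlieb has weakly convergent iterates and an $o(1/k^2)$ objective rate, but its worst-case bound carries the constant $2L/p^2$ with $p<1$. We show that this constant can be lowered to the optimal value $L$ with no loss of asymptotic behaviour. Our scheme uses one gradient and one proximity operator per iteration, and its guarantee is never more than one iteration behind the exact minimax bound for smooth convex minimization. On every fixed problem, its iterates eventually coincide with those of FISTA-Mod up to a constant shift of the index. An optional anchor makes the convergence strong. For smooth problems the delay can be made arbitrarily small, but not zero: we construct one function on which every deterministic method that is exactly minimax at all iterations has error of exact order $1/k^2$ and fails to converge strongly.**

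## I. Introduction

### A. Problem statement

Let $\mathcal H$ be a real Hilbert space. We consider

$$\min_{x\in\mathcal H}\ \Phi(x)=R(x)+F(x) \qquad (\mathcal P)$$

under the following assumptions:

**(A.1)** $R$ is proper, lower semicontinuous and convex;

**(A.2)** $F:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient;

**(A.3)** the solution set $S$ is not empty.

Given a starting point $x_0$, let $x^\star$ be its projection onto $S$. We write $D=\|x_0-x^\star\|$ and $\Delta(x)=\Phi(x)-\min\Phi$.

### B. FISTA schemes and optimized methods

FISTA [2] guarantees $\Delta(x_k)\le 2LD^2/(k+1)^2$. With more damping, the iterates converge weakly [3] and the rate becomes $o(1/k^2)$ [4]. Liang and Schönlieb [1] obtain both properties from the rule $t_k=(p+\sqrt{q+4t_{k-1}^2})/2$, called **FISTA-Mod**. For $p\in]0,1[$ and $p^2\le q\le(2-p)^2$, their Theorems II.3, II.5 and II.7 give weak convergence together with

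$$\Delta(x_k)\le\frac{2LD^2}{p^2(k+1)^2},\qquad \Delta(x_k)=o(1/k^2),\qquad \|x_k-x_{k-1}\|=o(1/k). \tag{1}$$

Weak convergence has since been proved for the original FISTA [5], [6], and it is known that no nonnegative momentum sequence ensures strong convergence [7]. The little-o rate cannot be sharpened uniformly [8], [9].

A separate line of work concerns the best constant. For $A\ge0$ put

$$N(A)=A+1+\sqrt{1+2A},\qquad \theta(A)=\tfrac12\big(1+\sqrt{1+4A}\big).$$

For $\tau\in[0,2]$ let $T_1=\tau$ and $T_{k+1}=N(T_k)$, and consider the guarantee

$$\Delta(x_k)\le\frac{LD^2}{2\,\theta(T_k)^2}\quad\text{for all }k\ge1. \qquad (\mathcal B_\tau)$$

Its right-hand side is asymptotic to $LD^2/k^2$. For $R=0$, $(\mathcal B_2)$ is the bound of the optimized gradient method (OGM) [10], and Drori [11] proved that in high dimension no deterministic method with $k$ oracle calls has a better one. Since $N(0)=2$, the guarantee $(\mathcal B_0)$ is the same bound delayed by one iteration. Intermediate values of $\tau$ correspond to fractional delays.

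For general $R$, OptISTA [12] attains the exact minimax bound at one horizon fixed in advance. Prox-ITEM [13] is optimal for the distance to the solution when $F$ is strongly convex.

### C. The price of the little-o rate

All the $o(1/k^2)$ results for $(\mathcal P)$ that we know from the literature come with a leading constant of at least $2L$. Remark II.4 of [1] points to this trade-off, and for the recommended values $p\in[1/100,1/10]$ the constant in (1) is at least $200L$. How much worst-case performance does the little-o rate really cost? We prove the following.

- One iteration is enough. For all $p\in]0,1[$ and $q\ge0$, a guarded form of FISTA-Mod satisfies $(\mathcal B_0)$, hence $\Delta(x_k)\le LD^2/(k(k+1))$. On each problem the guard acts only finitely often, so all asymptotic properties of FISTA-Mod survive. With an anchor, $x_k\to x^\star$ in norm (Theorems II.5 and II.7).
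- For $R=0$, the guarantee $(\mathcal B_\tau)$ is compatible with the $o(1/k^2)$ rate if and only if $\tau<2$. The same holds for strong convergence (Theorem III.1 and Corollary III.4).

Several tools are borrowed. The main step of the guard is the limit of Prox-ITEM as the strong convexity vanishes, and its analysis adapts [13, Lemma 3.5]. The entry step is that of Auslander and Teboulle [14]. The anchor is of Halpern type [15]; related Tikhonov terms are used for strong convergence in [16], [17]. Improving a guarantee from observed data is the idea behind [18]–[20]. Our contributions are the finite hand-over to FISTA-Mod under $(\mathcal B_\tau)$ and the matching impossibility result.

## II. A guarded FISTA scheme

Dividing $\Phi$ by $L$ and translating, we assume in this section that $L=1$ and $x_0=0$. For $y^+=\mathrm{prox}_R(y-\nabla F(y))$ we have [2, Lemma 2.3]

$$\Phi(y^+)-\Phi(x)\le\tfrac12\|y-x\|^2-\tfrac12\|y^+-x\|^2\quad\text{for all }x. \tag{2}$$

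The functions $N$ and $\theta$ are increasing, and for $\lambda\ge1$,

$$\theta(A)^2=A+\theta(A)\le N(A),\qquad N(\lambda A)\le\lambda N(A),\qquad \sqrt{2N(A)}=1+\sqrt{1+2A}. \tag{3}$$

The last identity gives $T_k\sim k^2/2$, and $2T_k\ge k^2$ for $k\ge2$. Hence $2\theta(T_k)^2\ge k(k+1)$ for all $k\ge1$.

### A. Two observations

*a) Certificates from FISTA-Mod:* Algorithm 1 with $\kappa=0$ generates the FISTA-Mod sequence, and $\kappa>0$ adds the anchor. The pair $(v_n,\epsilon_n)$ does not influence the iterates. We write $d_n=\xi_n-\xi_{n-1}$.

**Algorithm 1:** FISTA-Mod with a certificate and an optional anchor

**Initial**: $p\in]0,1[$, $q\ge0$, $\kappa\in[0,1]$, $t_0=1$, $\xi_0=0$, $\xi_1=\xi_0^+$, $v_1=-\xi_1$, $\epsilon_1=\frac12\|\xi_1\|^2$.

**repeat** for $n=1,2,\dots$

$$\begin{aligned}
t_n&=\tfrac12\Big(p+\sqrt{q+4t_{n-1}^2}\Big),\qquad \beta_n=\frac{\kappa}{t_{n-1}\log(n+2)},\qquad \omega_n=\frac3{n+3},\\
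\zeta_n&=\xi_{n-1}+t_{n-1}d_n,\qquad y_n=\Big(1-\frac1{t_n}\Big)\xi_n+\frac{1-\beta_n}{t_n}\zeta_n,\qquad \xi_{n+1}=y_n^+,\\
v_{n+1}&=(1-\omega_n)v_n+\omega_n(y_n-\xi_{n+1}),\\
\epsilon_{n+1}&=(1-\omega_n)\epsilon_n+\tfrac12\|y_n-\xi_n\|^2-\tfrac12\|d_{n+1}\|^2-\langle v_{n+1},d_{n+1}\rangle.
\end{aligned}$$

**Lemma II.1.** *We have $\Delta(\xi_n)=o(1/n^2)$ and $\|d_n\|=o(1/n)$. If $\kappa=0$, then $\xi_n$ converges weakly to a point of $S$. If $\kappa>0$, then $\xi_n\to x^\star$ in norm.*

**Proof.** We have $t_n-t_{n-1}\ge p/2$ and $t_n-t_{n-1}\to p/2$, so $t_n\sim pn/2$. Also $t_n^2-t_n=t_{n-1}^2-(1-p)t_n+(q-p^2)/4$. Thus, for large $n$,

$$t_n^2-t_n\le t_{n-1}^2-\tfrac{1-p}2t_n\le(1-\beta_n)t_{n-1}^2. \tag{4}$$

Fix $u\in S$, and put $\Delta_n=\Delta(\xi_n)$ and $E_n=t_{n-1}^2\Delta_n+\frac12\|\zeta_n-u\|^2$. Inequality (2) at $x=(1-1/t_n)\xi_n+u/t_n$ and convexity give

$$E_{n+1}\le(t_n^2-t_n)\Delta_n+\tfrac12\|(1-\beta_n)\zeta_n-u\|^2. \tag{5}$$

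*Case $\kappa=0$* (the argument of [1], [3], [4]). By (4) and (5), $E_n$ converges and $\sum n\Delta_n<\infty$. For $W_n=t_{n-1}^2(\Delta_n+\frac12\|d_n\|^2)$, inequality (2) at $x=\xi_n$ gives

$$W_{n+1}\le W_n+(t_n^2-t_{n-1}^2)\Delta_n-(t_{n-1}-\tfrac12)\|d_n\|^2.$$

So $W_n$ converges and $\sum n\|d_n\|^2<\infty$. Then $\sum W_n/n<\infty$, which forces $W_n\to0$ and proves both rates. It follows that $\zeta_n-\xi_n\to0$, so $\|\xi_n-u\|$ converges for each $u\in S$. Weak cluster points of $\xi_n$ lie in $S$, and Opial's lemma applies.

*Case $\kappa>0$.* Take $u=x^\star$. For large $n$, (4) and (5) give

$$E_{n+1}\le(1-\beta_n)E_n+\tfrac12\beta_n\big(D^2-(1-\beta_n)\|\zeta_n\|^2\big).$$

Hence $E_n$ and $\zeta_n$ are bounded and $\Delta_n\to0$. The identity

$$\xi_{n+1}=(1-1/t_n)\xi_n+\zeta_{n+1}/t_n \tag{6}$$

shows that $\xi_n$ is bounded. Its weak cluster points lie in $S$, so $b_n=\langle\xi_n,x^\star\rangle$ satisfies $\liminf b_n\ge D^2$.

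Let $\gamma_n=\beta_nt_{n-1}=\kappa/\log(n+2)$, so that $\gamma_n\to0$ and $\gamma_{n+1}-\gamma_n=o(\beta_n)$. Since $\frac12(D^2-\|\zeta_n\|^2)\le D^2-\langle\zeta_n,x^\star\rangle$, we obtain

$$E_{n+1}\le(1-\beta_n)E_n+\beta_n(D^2-b_{n-1})-\gamma_n(b_n-b_{n-1})+O(\beta_n^2).$$

Therefore $E'_n=E_n+\gamma_nb_{n-1}$ satisfies $E'_{n+1}\le(1-\beta_n)E'_n+o(\beta_n)$. As $\sum\beta_n=\infty$, we get $\limsup E'_n\le0$, and so $E_n\to0$. Thus $\Delta_n=o(1/n^2)$ and $\zeta_n\to x^\star$. By (6) and $\sum1/t_n=\infty$, also $\xi_n\to x^\star$. Finally $t_{n-1}d_n=\zeta_n-\xi_{n-1}\to0$. □

**Lemma II.2.** *For all $x$ and $n\ge1$,*

$$\Phi(\xi_n)-\Phi(x)\le\epsilon_n+\langle v_n,\xi_n-x\rangle. \tag{7}$$

*Moreover $\|v_n\|+|\epsilon_n|=o(1/n^2)$.*

**Proof.** For $n=1$, (7) is (2). Put $e_n=\frac12\|y_n-\xi_n\|^2-\frac12\|d_{n+1}\|^2$. By (2),

$$\Phi(\xi_{n+1})-\Phi(x)\le e_n+\langle y_n-\xi_{n+1},\xi_n-x\rangle.$$

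Taking $x=\xi_n$ here and adding (7) gives $\Phi(\xi_{n+1})-\Phi(x)\le e_n+\epsilon_n+\langle v_n,\xi_n-x\rangle$. Averaging these two bounds with weights $\omega_n$ and $1-\omega_n$ gives (7) at $n+1$.

If $c_{n+1}=(1-\omega_n)c_n+o(n^{-3})$, then the increments of $n(n+1)(n+2)c_n$ tend to zero, so $c_n=o(n^{-2})$. We apply this twice. By Lemma II.1,

$$y_n-\xi_n=\frac{t_{n-1}-1}{t_n}d_n-\frac{\beta_n}{t_n}\zeta_n=d_n+o(n^{-2}).$$

Since $\omega_n-(1-\omega_n)\omega_{n-1}=O(n^{-2})$, the sequence $c_n=v_n+\omega_{n-1}d_n$ obeys the recursion above. Hence $v_n=o(n^{-2})$. Next, $e_n=\frac12\|d_n\|^2-\frac12\|d_{n+1}\|^2+o(n^{-3})$, so $c_n=\epsilon_n+\frac12\|d_n\|^2$ obeys it too. Hence $\epsilon_n=o(n^{-2})$. □

**Observation I:** FISTA-Mod can certify its own little-o rate at no extra oracle cost.

*b) Slack in an optimal method:* A *state* is a tuple $(A,w,z,\sigma)$ with $A\ge0$, $w\in\operatorname{dom}R$, $\sigma>0$ and

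$$A\Delta(w)+\tfrac12\|z-x^\star\|^2+\sigma\le\tfrac12D^2. \tag{8}$$

Split $\Delta=f+h$, where

$$f(x)=F(x)-F(x^\star)-\langle\nabla F(x^\star),x-x^\star\rangle,\qquad h(x)=R(x)-R(x^\star)+\langle\nabla F(x^\star),x-x^\star\rangle.$$

Both functions are convex, nonnegative and zero at $x^\star$. They are used only in the analysis. A state is *warm* if $w=y-g-s$ for some $y$, with $g=\nabla f(y)$ and $s\in\partial h(z)$, and

$$V:=A\big(\varphi+\tfrac12\|s\|^2+h(w)\big)+h(z)+\tfrac12\|z-x^\star\|^2\le\tfrac12D^2-\sigma, \tag{9}$$

where $\varphi=f(y)-\frac12\|g\|^2$. The descent lemma gives $\varphi\ge f(y-g)\ge0$ and $f(w)\le\varphi+\frac12\|s\|^2$. So (9) implies (8).

We use two steps of the form

$$y'=\frac{Aw+az}{A+a},\qquad z'=\mathrm{prox}_{aR}\big(z-a\nabla F(y')\big),\qquad w'=y'+\frac{z'-z}a. \tag{10}$$

The *entry step* takes $a=\theta(A)$ and returns $(A,w',z',\sigma)$. The *main step* takes $a=N(A)-A$ and returns $(N(A),w',z',\sigma)$.

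**Lemma II.3.** *Let $(A,w,z,\sigma)$ be a state.*

(i) *We have $\|z\|\le2D$. If $\rho>0$, $\rho\ge\|z\|$ and $1\le\lambda\le1+\sigma/\rho^2$, then $(\lambda A,w,\lambda z,\sigma/2)$ is a state. In particular, $Q=A(1+\sigma/\rho^2)$ satisfies $Q\Delta(w)\le D^2/2$.*

(ii) *The entry step returns a warm state.*

(iii) *If the state is warm, the main step returns a warm state.*

(iv) *If the state is warm, then $\hat x=w+(z-w)/\theta(A)$ satisfies $\theta(A)^2\Delta(\hat x)\le D^2/2$.*

**Proof.** (i) By (8), $\|z-x^\star\|\le D$. Rewrite (8) as $A\Delta(w)+\frac12\|z\|^2+\sigma\le\langle z,x^\star\rangle$. Multiplying by $\lambda$ gives the same inequality for $(\lambda A,w,\lambda z)$ with slack $\lambda\big(\sigma-\frac12(\lambda-1)\|z\|^2\big)\ge\sigma/2$.

For the other parts, put $g'=\nabla f(y')$ and $s'=(z-z')/a-g'\in\partial h(z')$. Then $w'=y'-g'-s'$. Define $\varphi'$ and $V'$ accordingly. Expanding the square and using $\langle s',z'-x^\star\rangle\ge h(z')$ gives

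$$\tfrac12\|z'-x^\star\|^2+ah(z')\le\tfrac12\|z-x^\star\|^2-a\langle g',z-x^\star\rangle+\tfrac{a^2}2\big(\|g'\|^2-\|s'\|^2\big). \tag{11}$$

We also use the standard inequality for smooth convex functions,

$$f(x)\ge f(y')+\langle g',x-y'\rangle+\tfrac12\|\nabla f(x)-g'\|^2. \tag{12}$$

(ii) Here $a^2=A+a$. Inequality (12) at $w$ and $x^\star$, with weights $A$ and $a$, gives

$$a^2f(y')+\tfrac a2\|g'\|^2\le Af(w)+a\langle g',z-x^\star\rangle.$$

Adding (11), we get

$$a^2\big(\varphi'+\tfrac12\|s'\|^2\big)+\tfrac a2\|g'\|^2+ah(z')+\tfrac12\|z'-x^\star\|^2\le Af(w)+\tfrac12\|z-x^\star\|^2.$$

Since $w'=(1-1/a)w+z'/a$, we have $Ah(w')+h(z')\le Ah(w)+ah(z')$. With $\varphi'\ge0$ this yields

$$V'\le A\Delta(w)+\tfrac12\|z-x^\star\|^2-\tfrac a2\big(\|g'\|^2+\|s'\|^2\big), \tag{13}$$

which proves (ii).

Now let the state be warm. For any $a>0$, apply (12) at $y$ and $x^\star$ with weights $A$ and $a$. As $y-g=w+s$,

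$$(A+a)\big(f(y')+\tfrac12\|g'\|^2\big)\le A\varphi+\langle g',a(z-x^\star)-As\rangle. \tag{14}$$

(iii) Here $A'=A+a=a^2/2$. The sum of (11) and (14) is

$$A'\big(\varphi'+\|s'\|^2\big)+ah(z')+\tfrac12\|z'-x^\star\|^2\le A\varphi+\tfrac12\|z-x^\star\|^2-A\langle g',s\rangle.$$

From $-g'=(z'-z)/a+s'$ and $A/a=a/2-1$,

$$-A\langle g',s\rangle\le(\tfrac a2-1)\big(h(z')-h(z)\big)+\tfrac A2\big(\|s\|^2+\|s'\|^2\big).$$

Finally $A'w'=Aw+\frac a2(z+z')$, so $A'h(w')\le Ah(w)+\frac a2\big(h(z)+h(z')\big)$. Adding these three inequalities gives $V'\le V$.

(iv) Take $a=\theta(A)$ in (14), so that $y'=\hat x$ and $A=a(a-1)$. Maximizing over $g'$ gives

$$a^2f(\hat x)\le A\varphi+\tfrac12\|z-x^\star-(a-1)s\|^2\le A\varphi+\tfrac12\|z-x^\star\|^2-(a-1)h(z)+\tfrac A2\|s\|^2.$$

Adding $a^2h(\hat x)\le Ah(w)+ah(z)$ gives $a^2\Delta(\hat x)\le V$. □

The first forward–backward step already creates positive slack.

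**Lemma II.4.** *Let $\tau=0$, or let $R=0$ and $\tau\in[0,2[$. If $\xi_1\ne0$, then $(\tau,\xi_1,z_1,\sigma_1)$ is a warm state, where*

$$z_1=(1+\tau/2)\xi_1,\qquad \sigma_1=(4-\tau^2)\|\xi_1\|^2/16.$$

**Proof.** The derivation of (13) did not use (8). For $A=0$ and $z=0$ we have $a=1$ and $w'=z'=\xi_1=-g'-s'$, so (13) gives $V'\le\frac12D^2-\frac14\|\xi_1\|^2$. This settles $\tau=0$.

If $R=0$, then $h=0$. Take $y=0$, $s=0$, $g=-\xi_1$ and $b=1+\tau/2\ge\tau$. By (12), $0\le\varphi\le-\langle g,x^\star\rangle-\|g\|^2$. Thus

$$V\le b\varphi+\tfrac12\|bg+x^\star\|^2\le\tfrac12D^2-b(1-b/2)\|g\|^2=\tfrac12D^2-2\sigma_1.\qquad\square$$

**Observation II:** since $z$ stays bounded, a fixed positive slack makes $Q$ exceed $A$ by a fixed factor. This frees a positive fraction of all iterations.

### B. The guarded scheme

Algorithm 2 gives the free iterations to FISTA-Mod. Its state carries the label "warm" or "cold", where "cold" asserts nothing beyond (8). If $\xi_1=0$, then $x_0\in S$; we output $x_k=x_0$ for all $k$, and the theorems below are trivial.

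**Algorithm 2:** Guarded FISTA-Mod

**Initial**: choose $\tau$ as in Lemma II.4 and initialize Algorithm 1, with $n=1$. Take the warm state of Lemma II.4 and $\rho=\|z_1\|$. Output $x_1=\hat x$.

**repeat** for $k=2,3,\dots$, with $Q=A(1+\sigma/\rho^2)$:

1. Perform exactly one of the following.

   **(a) Free iteration**, if the state is cold with $A\ge T_{k+1}$, or warm with $Q\ge T_{k+2}$. Advance Algorithm 1 by one step and increase $n$ by one. Put $B=T_{k+2}$. If
   $$B\big(\epsilon_n+\langle v_n,\xi_n-z_1\rangle\big)+\tfrac12B^2\|v_n\|^2\le\sigma_1/2, \tag{15}$$
   replace the state by the cold state $(B,\xi_n,z_1-Bv_n,\sigma_1/2)$.

   **(b) Entry**, if the state is cold and (a) does not apply. Take an entry step and label the result warm.

   **(c) Guard**, if the state is warm and (a) does not apply. Compute a main step. If $A\ge T_{k-1}$ or $\|z'\|\le\rho$, accept the result as a warm state. Otherwise reject it, replace the old state by the cold state $(\lambda A,w,\lambda z,\sigma/2)$ with $\lambda=T_{k+1}/A$, and double $\rho$.

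2. Set $\rho\leftarrow\max\{\rho,\|z\|\}$.

3. Output $x_k=\hat x$ if the state is warm with $A\ge T_k$, and $x_k=w$ otherwise.

Here $\hat x$ is the point of Lemma II.3(iv) for the current state. Computing $x_k$ takes exactly $k$ gradients and $k$ proximity operators, rejected steps included. The scheme stores a fixed number of vectors and uses no function values, no horizon and no bound on $D$.

### C. Convergence rate of the objective function

**Theorem II.5 (Worst-case bound).** *For all $p\in]0,1[$, $q\ge0$, $\kappa\in[0,1]$ and $k\ge1$, Algorithm 2 satisfies*

$$\Phi(x_k)-\min\Phi\le\frac{LD^2}{2\theta(T_k)^2}\le\frac{LD^2}{k(k+1)}.$$

**Proof.** We show by induction that after iteration $k$ the tuple is a state, the label "warm" is correct whenever it is used, $\rho\ge\|z\|$, and

$$\text{cold}\Rightarrow A\ge T_{k+1},\qquad\quad \text{warm}\Rightarrow A\ge T_k\ \text{ or }\ Q\ge T_{k+2}. \tag{16}$$

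For $k=1$ this is Lemma II.4. Assume it after iteration $k-1$.

In case (a), an unchanged state satisfies (16) by the condition defining that case. If (15) holds, then (7) at $x^\star$ gives

$$B\Delta(\xi_n)+\tfrac12\|z_1-Bv_n-x^\star\|^2\le\tfrac12\|z_1-x^\star\|^2+\tfrac12\sigma_1\le\tfrac12D^2-\tfrac12\sigma_1.$$

So the replacement is a state, and $B\ge T_{k+1}$.

In case (b), $A\ge T_k$ by induction, and Lemma II.3(ii) applies.

In case (c), the main step returns a warm state by Lemma II.3(iii). If $A\ge T_{k-1}$, then $N(A)\ge T_k$. Otherwise $Q\ge T_{k+1}$ by induction, and there are two possibilities. If $\|z'\|\le\rho$, then $\rho$ is unchanged, and by (3) the new value of $Q$ is

$$N(A)(1+\sigma/\rho^2)\ge N(Q)\ge T_{k+2}.$$

If the step is rejected, then $A>0$ and $1<\lambda\le1+\sigma/\rho^2$, so Lemma II.3(i) gives a state with first entry $T_{k+1}$. This completes the induction.

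If the output is $\hat x$, the bound follows from Lemma II.3(iv). Otherwise (16) and (3) give $Q\ge T_{k+1}\ge\theta(T_k)^2$, and Lemma II.3(i) applies. □

**Remark II.6.** This bound is smaller than the one in (1) for every $k\ge1$, asymptotically by the factor $2/p^2$. By [11], its leading constant $L$ is optimal.

### D. Convergence of the sequence

**Theorem II.7 (Finite hand-over).** *For each problem satisfying (A.1)–(A.3), each starting point and each choice of parameters, there are integers $m\ge0$ and $K$ such that every iteration $k\ge K$ is free and*

$$x_k=\xi_{k-m}\qquad(k\ge K).$$

*Consequently:*

(i) *$\Phi(x_k)-\min\Phi=o(1/k^2)$ and $\|x_k-x_{k-1}\|=o(1/k)$;*

(ii) *if $\kappa=0$, then $x_k$ converges weakly to the limit of FISTA-Mod;*

(iii) *if $\kappa>0$, then $x_k$ converges in norm to the minimizer closest to $x_0$.*

**Proof.** *The slack does not vanish.* A rejection requires $\rho<\|z'\|\le2D$ and doubles $\rho$. Since $\rho$ starts positive and never decreases, the number $J$ of rejections is finite. Also $\rho\le4D$ throughout. The slack changes only by being halved at a rejection or reset to $\sigma_1/2$, so $\sigma\ge2^{-J-1}\sigma_1$. Hence there is $c>0$ such that $Q\ge(1+c)A$ at all times.

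*Free iterations have positive density.* Let $n_k$ be the value of $n$ after iteration $k$. Then $m_k=k-n_k\le k-1$ counts the iterations of types (b) and (c).

A state labelled warm after iteration $k$ satisfies $A\ge T_{m_k+1}$. Indeed, this holds initially and after an entry step, when $A\ge T_k$. An accepted main step replaces $A$ by $N(A)$ and increases $m_k$ by one. A free iteration that keeps the state changes neither.

At an iteration $k$ of type (c), the incoming state therefore has $A\ge T_{m_{k-1}+1}=T_{m_k}$, and so

$$(1+c)T_{m_k}\le Q<T_{k+2}.$$

As $T_k\sim k^2/2$, there are $\nu\in[1/2,1[$ and $C\ge0$ such that $m_k\le\nu k+C$ at all these iterations.

For arbitrary $k$, let $j\le k$ be the last iteration of type (c), or $j=1$ if there is none. Two iterations of type (b) are never consecutive, so

$$m_k\le m_j+(k-j+1)/2\le\nu k+C+1.$$

Thus $\liminf n_k/k>0$.

*FISTA-Mod takes over.* We now have $T_{k+2}=O(n_k^2)$. By Lemma II.2 and the boundedness of $\xi_n$, the left-hand side of (15) tends to zero. So (15) holds at every sufficiently late free iteration, and such iterations exist because $n_k\to\infty$. Let $K$ be one of them. After it the state is cold with $A=T_{K+2}$ and $w=\xi_{n_K}$. Iteration $K+1$ is then free, and (15) holds again. By induction, $x_k=\xi_{k-m_K}$ for all $k\ge K$. Claims (i)–(iii) follow from Lemma II.1. □

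**Remark II.8.** For $\kappa=0$, every asymptotic property of FISTA-Mod that is invariant under a shift of the index passes to Algorithm 2. Examples are local linear convergence and finite identification of the support, on problems where FISTA-Mod has them. The integers $m$ and $K$ depend on the problem, and we give no estimate for them.

## III. The delay cannot be removed

In this section $R=0$, $L=1$ and $\mathcal H=\ell^2$, and we no longer assume $x_0=0$. A *deterministic method* chooses each query point from $x_0$ and the values and gradients of $F$ at its earlier queries. It chooses the output $x_k$ in the same way after $k$ queries. We impose no span condition and no limit on memory.

**Theorem III.1 (Exact optimality excludes the little-o rate).** *There are a convex function $F^\circ$ with 1-Lipschitz gradient and a point $x_0$, at distance at most one from a minimizer, with the following property. Suppose that a deterministic method started at $x_0$ satisfies $(\mathcal B_2)$ on every convex function that has a 1-Lipschitz gradient and a minimizer. Then its outputs on $F^\circ$ satisfy*

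$$\liminf_{k\to\infty}k^2\big(F^\circ(x_k)-\min F^\circ\big)\ge\tfrac12,$$

*and they do not converge in norm.*

For a continuous convex $\phi$, let $F_\phi(y)=\min_w\phi(w)+\frac12\|w-y\|^2$ be its Moreau envelope. It is convex with 1-Lipschitz gradient, and it has the same minimizers and infimum as $\phi$. We use two further facts.

- If $g\in\partial\phi(w)$, then at $y=w+g$ the envelope has value $\phi(w)+\frac12\|g\|^2$ and gradient $g$. Raising $\phi$ to a convex function with the same value at $w=\mathrm{prox}_\phi(y)$ leaves this answer unchanged.
- If $\phi\ge\ell$ with $\ell$ affine, then $F_\phi\ge\ell-\frac12\|\nabla\ell\|^2$.

### A. A single hard function

Let $A_0=0$, $A_k=N(A_{k-1})$ and $a_k=A_k-A_{k-1}$. Then $a_k^2=2A_k$, and $A_k$ equals $T_k$ for $\tau=2$. With $\delta_j=1/A_{j-1}-1/A_j$, define for $k\ge1$

$$\mu_k=A_k\sum_{j>k}\frac{\delta_j}{A_{j-1}},\qquad 2\varphi_k=A_k\sum_{j>k}\frac{\delta_j}{A_j}.$$

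Since $A_k\sum_{j>k}\delta_j=1$, both are weighted means of tails of strictly decreasing positive sequences. So $\mu_k$ and $\varphi_k$ are positive and strictly decreasing. Telescoping, and the relation $\mu_k/A_k-\mu_{k+1}/A_{k+1}=\delta_{k+1}/A_k$, give

$$\mu_k+2\varphi_k=\frac1{A_k},\qquad \frac{\mu_k-\mu_{k+1}}{a_{k+1}}=\frac{2\varphi_k}{A_k}. \tag{17}$$

As $A_j/A_{j-1}\to1$, we have $\mu_k\sim2\varphi_k$. Hence $A_k\mu_k\to\frac12$ and $k^2\varphi_k\to\frac12$.

Let $(\mathbf e_j)_{j\ge0}$ be the standard basis. Put $c_0=0$ and $c_j=A_j/\mu_j$, an increasing sequence, and set

$$x_0=z_0=\mathbf e_0,\qquad z_k=\mu_k\sum_{j=1}^k\sqrt{c_j-c_{j-1}}\;\mathbf e_j.$$

Then

$$\langle z_j,z_k\rangle=A_j\mu_k\qquad(0\le j\le k,\ k\ge1). \tag{18}$$

In particular $2A_k\varphi_k+\|z_k\|^2=1$. Each coordinate of $z_k$ tends to zero, so $z_k\rightharpoonup0$. Define

$$g_k=\frac{z_{k-1}-z_k}{a_k},\qquad w_k=\frac1{A_k}\sum_{j=1}^ka_j\frac{z_{j-1}+z_j}2,\qquad y_k=w_k+g_k.$$

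Then $y_1=x_0$ and $y_{k+1}=w_k+(a_{k+1}/A_{k+1})(z_k-w_k)$. Finally let

$$\phi^\circ=\sup_{j\ge1}\langle g_j,\cdot\rangle,\qquad F^\circ=F_{\phi^\circ}.$$

Since $\|g_j\|\to0$, the function $\phi^\circ$ is Lipschitz and nonnegative. So $0$ minimizes $F^\circ$, with value $0$.

**Lemma III.2.** *For all $j,k\ge1$, $\langle g_j,w_k\rangle\le\varphi_k$, with equality for $j\in\{k,k+1\}$. In particular, $\phi^\circ(w_k)=\varphi_k$ and $g_k\in\partial\phi^\circ(w_k)$.*

**Proof.** For $j\ge k$, (18) gives $\langle z_j,w_k\rangle=\mu_jA_k/2$. By (17),

$$\langle g_{j+1},w_k\rangle=A_k\varphi_j/A_j\le\varphi_k,$$

with equality for $j=k$. Using this equality at index $k-1$, and reading $A_0\varphi_0$ as $0$,

$$A_k\langle g_k,w_k\rangle=A_{k-1}\varphi_{k-1}+\tfrac12\big(\|z_{k-1}\|^2-\|z_k\|^2\big)=A_k\varphi_k.$$

For $i\ge j$, (18) gives $\langle g_j,z_i\rangle=-\mu_i$. So for $j<k$,

$$A_k\langle g_j,w_k\rangle=A_j\varphi_j-\sum_{i=j+1}^k\tfrac12a_i(\mu_{i-1}+\mu_i).$$

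This is at most $A_k\varphi_k$, because $A_{i-1}\varphi_{i-1}-A_i\varphi_i=\frac12(A_i\mu_i-A_{i-1}\mu_{i-1})\le\frac12a_i\mu_i$. □

### B. Exactly optimal methods have no freedom on this function

The next lemma adds an affine piece in an unexplored direction, a device familiar from lower bounds such as [11], [18].

**Lemma III.3.** *Run a method as in Theorem III.1 on $F_M$, where $M$ is a maximum of finitely many continuous affine functions. Let $u_1,\dots,u_k$ be the images of its first $k$ queries under $\mathrm{prox}_M$, and let $\theta=\theta(A_k)$. Suppose $M(z)\le m\le\min_iM(u_i)$. If $\ell$ is continuous and affine with $\ell(u_i)\le M(u_i)$ for all $i$, then for every $\eta>0$,*

$$2\theta^2\big(\ell(x_k)-m-\tfrac12\|\nabla\ell\|^2-\tfrac12\eta^2\big)\le\|z-x_0\|^2+\frac{(\ell(z)-m)^2}{\eta^2}. \tag{19}$$

*In particular, if $\min_iM(u_i)\ge m+\Gamma$ with $\Gamma>0$, then*

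$$2A_k\Gamma\le\|z-x_0\|^2. \tag{20}$$

**Proof.** Take a unit vector $e$ orthogonal to $x_0$, $x_k$, $z$, the $u_i$, and the slopes of $M$ and $\ell$. The function $\phi=\max\{M,\,m,\,\ell+\eta\langle e,\cdot\rangle\}$ agrees with $M$ at every $u_i$. So the method also outputs $x_k$ on $F_\phi$. The minimum of $\phi$ is $m$, attained at $z-\eta^{-1}(\ell(z)-m)e$. Moreover $F_\phi(x_k)\ge\ell(x_k)-\frac12(\|\nabla\ell\|^2+\eta^2)$. Now $(\mathcal B_2)$ gives (19). For (20), take $\ell\equiv m+\Gamma$ and $\eta^2=\Gamma/\theta$, and use $\theta^2-\theta=A_k$. □

**Proof of Theorem III.1.** Put $M_k=\max_{j\le k}\langle g_j,\cdot\rangle$ and $\Gamma_k=\varphi_k+\mu_k$. By Lemma III.2, $F_{M_k}$ and $F^\circ$ give the same answers at $y_1,\dots,y_k$. By (17) and (18),

$$M_k(z_k)=-\mu_k,\qquad \|z_k-x_0\|^2=2A_k\Gamma_k. \tag{21}$$

For fixed $k$, let $\ell_v=\varphi_k+\langle v,\cdot-w_k\rangle$. Since $\varphi_i>\varphi_k$ for $i<k$, we have $\ell_v(w_i)\le\varphi_i$ for all $i\le k$ when $\|v\|$ is small.

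*The first query is $y_1$.* Suppose it is $x_0+g$ with $g\ne0$. For $M=\langle g,\cdot-x_0\rangle$ we get $u_1=x_0$. Then (20), with $z=x_0-g$ and $\Gamma=-m=\|g\|^2$, reads $4\|g\|^2\le\|g\|^2$, which is false.

*The later queries are $y_2,y_3,\dots$* Suppose that the first $k$ queries on $F^\circ$ are $y_1,\dots,y_k$ and that the next is $y\ne y_{k+1}$. Write $a=a_{k+1}$ and $\eta^2=\Gamma_k/a$. Let $v=\varepsilon(y-y_{k+1})$ with $\varepsilon>0$ small, and let $e$ be a unit vector orthogonal to $y,z_0,\dots,z_k$. Define

$$M=\max\{M_k,\ \ell_v+\eta\langle e,\cdot\rangle\}.$$

On $F_M$ the method makes the same $k+1$ queries, and $u_i=w_i$ for $i\le k$. The last proximal point has the form

$$u_{k+1}=y-\alpha(v+\eta e)-(1-\alpha)\bar g,\qquad \alpha\in[0,1],\quad \bar g\in\operatorname{conv}\{g_1,\dots,g_k\}.$$

For small $\varepsilon$ we have $\langle v,\bar g\rangle\le\eta^2$, so evaluating the new affine piece gives

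$$M(u_{k+1})\ge\varphi':=\varphi_k+\langle v,y-w_k\rangle-\|v\|^2-\eta^2.$$

For small $\varepsilon$ we also have $-\mu_k<\varphi'\le\varphi_k$. The point

$$z=z_k-\eta^{-1}\big(\Gamma_k+\langle v,z_k-w_k\rangle\big)e$$

satisfies $M(z)=-\mu_k$. Apply (20) at index $k+1$ with $m=-\mu_k$ and $\Gamma=\varphi'+\mu_k$, and use (21):

$$2A_{k+1}\Big(\big(1-\tfrac1a\big)\Gamma_k+\langle v,y-w_k\rangle-\|v\|^2\Big)\le2A_k\Gamma_k+\frac a{\Gamma_k}\big(\Gamma_k+\langle v,z_k-w_k\rangle\big)^2.$$

The terms without $v$ cancel, since $a^2=2A_{k+1}=2A_k+2a$. What remains is $2A_{k+1}\langle v,y-y_{k+1}\rangle\le O(\|v\|^2)$, which is false for small $\varepsilon$.

*The outputs are determined.* Apply (19) with $M=M_k$, $z=z_k$, $m=-\mu_k$, $\ell=\ell_v$ and $\eta^2=\Gamma_k/\theta$. By (21), the terms without $v$ cancel again, leaving

$$2\theta^2\big\langle v,\ x_k-w_k-(z_k-w_k)/\theta\big\rangle\le O(\|v\|^2)$$

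for all small $v$. Hence $x_k=w_k+(z_k-w_k)/\theta(A_k)$.

*Conclusion.* By (17) and (18), $\langle g_{k+1},z_k\rangle=2\varphi_k$ and $\langle g_{k+1},z_{k+1}\rangle=-\mu_{k+1}$. Therefore $\|g_{k+1}\|^2=(2\varphi_k+\mu_{k+1})/a_{k+1}=O(k^{-3})$. Together with $\langle g_{k+1},w_k\rangle=\varphi_k$, this gives

$$F^\circ(x_k)\ge\langle g_{k+1},x_k\rangle-\tfrac12\|g_{k+1}\|^2\ge\varphi_k-O(k^{-3}).$$

Since $k^2\varphi_k\to\frac12$, the first claim follows. Finally $\langle z_k,x_k\rangle\ge A_k\mu_k/2\to\frac14$ while $z_k\rightharpoonup0$. So $x_k$ cannot converge in norm. □

**Corollary III.4 (Sharp threshold).** *Let $R=0$ and $\tau\in[0,2]$. There is a deterministic method on $\ell^2$ that satisfies $(\mathcal B_\tau)$ and has rate $o(1/k^2)$ on every problem if and only if $\tau<2$. The same holds with norm convergence in place of the $o(1/k^2)$ rate.*

**Proof.** For $\tau<2$, use Theorems II.5 and II.7 with $\kappa=1$. For $\tau=2$, use Theorem III.1. □

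**Remark III.5.** A delay alone does not produce the little-o rate; the hand-over is needed. Take $\tau=0$ and start on $F^\circ$ from $z_0+g$ with $g\in\partial\phi^\circ(z_0)$. The first step lands at $z_0$. Main steps alone then reproduce the points $(w_k,z_k)$ above, so their outputs again have error of exact order $1/k^2$.
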